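# Learning Mixed Multinomial Logits from Panels of Near-Minimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed multinomial logit (MMNL) model describes a population by $K$ preference vectors and their weights. Existing guarantees for recovering them from repeated choices either restrict the preference vectors or need $2K-1$ choices per person. We show that item features remove this trade-off. Fix the number of features $d$ and the panel length $T$. For almost every menu of $M$ items, *every* MMNL model with up to a constant times $M^T$ types is identified, and this order is optimal. Preference vectors in a bounded region are learned at the minimax rate, without any separation assumption. For large menus we determine the shortest identifying panel to within one choice. For pairwise comparisons, $d+2\log_2K+1$ generic questions suffice and $d+\log_2K$ are necessary. The proof uses Ax's method from transcendence theory to reduce identification to counting ties among affine functions.

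## 1 Introduction

The multinomial logit model turns item features and a preference vector into choice probabilities. A mixture of such models allows different people to have different preferences. Fitting the mixture usually relies on panel data, in which each person makes several choices.

How long must the panel be? Hu, Simchi-Levi and Yan [2022] study the recovery of individual types from a fixed menu. They take $K\le M$ separated types and use $O(\epsilon^{-2}\log(1/\delta))$ choices per person to reach accuracy $\epsilon$. With no assumption on the types, the classical requirement is $T\ge 2K-1$, which is sharp for mixtures of arbitrary distributions. Neither bound uses the fact that logit probabilities are generated by features.

We make three contributions. First, we find the order of the number of types that a generic menu identifies, and the shortest identifying panel up to one choice. The exceptional set consists of menus only, and no preference vectors are excluded. Second, we show that the same order of types can be estimated at the optimal rate. Third, we show that on a panel about twice as long, the ordinary Frank-Wolfe method recovers each type and gives vanishing weight to boundary types.

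### 1.1 Preliminaries

A person with preference vector $\beta\in\mathbb R^d$, offered items with features $z_1,\dots,z_M\in\mathbb R^d$, chooses item $j$ with probability

$$q_j(\beta)=\frac{\exp(\beta^\top z_j)}{\sum_{a=1}^M\exp(\beta^\top z_a)}.$$

An MMNL model is a distribution $G=\sum_i\alpha_i\delta_{\beta_i}$. Let $\mathcal G_K$ be the set of those with at most $K$ atoms, called types. Each of $N$ people independently draws a type from $G$ and then makes $T$ independent choices. We consider two designs, both with $M\ge2$.

- **Repeated menu.** One menu is offered in every period. There are $D=M$ items.
- **Changing menus.** Each period has its own $M$ items, the same for everyone. There are $D=TM$ items.

The features form the rows of $Z\in\mathbb R^{D\times d}$. A *history* $n\in\mathbb Z^D$ records how often each item was chosen. Let $S$ be the set of histories and $H=|S|$. Their probabilities are

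$$P_G(n)=c_n\int \exp\big(n^\top Z\beta-\psi(\beta)\big)\,dG(\beta),\tag{1}$$

where $c_n>0$ and $\psi$ is a smooth normalizing function. We use (1) for signed measures too.

**Definition 1.** *$Z$ identifies $K$ types if $G\mapsto P_G$ is injective on all of $\mathcal G_K$.*

"Almost every" refers to Lebesgue measure, $\|\cdot\|$ is the Euclidean norm, and $W_1$ is the Wasserstein distance. Our bounds use the following quantities.

| Design | $H$ | $m$ | $L$ | $h$ |
|---|---|---|---|---|
| Repeated | $\binom{M+T-1}{T}$ | $\lfloor M/T\rfloor$ | $(1+T\lceil2\log_2H\rceil)^d$ | $\binom{T+d}{d}$ |
| Changing | $M^T$ | $M$ | $(1+T\lceil\log_2M\rceil)^d$ | $2^d$ |

### 1.2 Background

#### 1.2.1 Related Work

The threshold $2K-1$ goes back to Teicher [1963]. Rabani et al. [2014] and Vandermeulen and Scott [2019] treat arbitrary components. The sufficient conditions of Grün and Leisch [2008] for logit mixtures also call for $2K-1$ repetitions.

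Shorter panels suffice under rank conditions or for generic components [Kasahara and Shimotsu, 2009; Allman et al., 2009]. These are assumptions on the unknown parameters. Moreover, without features, counting parameters limits even generic identification to $K\le H/M$. Other work varies the features over an open set [Fox et al., 2012], or varies the assortment for two types [Chierichetti et al., 2018].

Closest to our formulation are theorems stating that $2p+1$ generic measurements identify every member of an analytic family with $p$ parameters [Sontag, 2002; Amir et al., 2023; Alberti et al., 2026]. They use a fresh generic point for each measurement, so on one menu they reach order $M/d$ types. Our $H$ measurements depend on only $Dd$ real numbers, which can be far fewer than the number of unknowns.

The separation-free rate $N^{-1/(4K-2)}$ for finite mixtures is due to Heinrich and Kahn [2018]; see also Wu and Yang [2020] and Doss et al. [2023]. What is new here is that a panel of fixed length attains it for order $M^T$ types.

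#### 1.2.2 Exponential Sums

Lemma 1 uses the differential forms from the proof of the Ax–Schanuel theorem [Ax, 1971]. Zilber [2002] and Bays et al. [2010] applied that theorem to generic powers. Kirby [2019] and Gallinaro [2023] developed related transversality arguments, and Gallinaro combined them with tropical geometry to prove that exponential equations *have* solutions. We use these ideas to exclude solutions.

The passage to valuations follows Bieri and Groves [1984]. Grigoriev and Podolskii [2020] study ties among affine functions at freely chosen test points, whereas our test points must form a sumset. One of our counts uses a theorem of Whiteley [1989], and another follows the pattern of the Sauer–Shelah induction.

#### 1.2.3 Motivation

Pricing and product design require the preference vectors themselves, because they change the features on offer. A firm can often observe more customers, but it cannot make each one buy more often. It therefore matters whether a large $N$ can compensate for a small $T$.

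### 1.3 Main Results

**Theorem 1.** *In either design, suppose that*

$$2K-1<\big(m/2^{d+1}\big)^T.\tag{2}$$

*For almost every $Z$, the following hold for all $\rho,\sigma>0$ and $\epsilon,\delta\in(0,1)$.*

1. *$Z$ identifies $K$ types.*
2. *For every $G\in\mathcal G_K$ supported in $[-\rho,\rho]^d$, Algorithm 1 achieves $W_1(\hat G,G)\le\epsilon$ with probability at least $1-\delta$ once $N\ge C\epsilon^{-(4K-2)}\log(2/\delta)$.*
3. *Suppose also that $G$ has $K$ types whose weights and pairwise distances are at least $\sigma$. Once $N\ge C_\sigma\epsilon^{-2}\log(2/\delta)$, with probability at least $1-\delta$ and after relabeling, $|\hat\alpha_i-\alpha_i|+\|\hat\beta_i-\beta_i\|\le\epsilon$ for all $i$.*

*Here $C$ depends only on $Z,K,T,\rho$, and $C_\sigma$ also on $\sigma$. Conversely, no $Z$ identifies $K$ types if $2K>H$, and no estimator improves the exponent $4K-2$ for any $Z$.*

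Since $H\le M^T$, the largest identifiable number of types is $\Theta(M^T)$ for fixed $d$ and $T$. The next theorem is sharper when $d$ or $T$ grows.

**Theorem 2.** *In either design, almost every $Z$ identifies $K$ types under any one of the conditions*

$$\text{(a) }\ 2K-1<\Big(\frac m{2d+1}\Big)^T,\qquad \text{(b) }\ 2K-1<\frac HL,\qquad \text{(c) }\ K(2K-1)<\frac Hh.$$

**Corollary 1.** *The following hold for almost every $Z$.*

1. *Fix $d$, let $M$ be sufficiently large, and let $\log_2K\le M^{1/(2d+2)}$. Let $T_0$ be the least $T$ with $\binom{M+T-1}T\ge2K$. The shortest panel on which the repeated menu identifies $K$ types has length $T_0$ or $T_0+1$.*
2. *For any $d$, a repeated menu identifies $K$ types if $T\ge2\log_2K+1$ and $M\ge2d+T+1$.*
3. *Changing menus with $M=2$ identify $K$ types if $T\ge d+2\log_2K+1$, and only if $T\ge d+\log_2K$. For fixed $d$, the shortest length is $\log_2K+O(\log\log K)$.*

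For example, with $50$ items and $5$ features, condition (c) shows that five choices identify every model with $79$ types. The classical bound asks for $157$ choices.

Some menus must be excluded. If $d=1$ and $z_j=j$, Lemma 5 allows at most $(T(M-1)+1)/2$ types.

Section 2 gives the estimators. Section 3 gives the main construction, and Section 4 derives the guarantees from it. Detailed proofs are in the appendix.

## 2 Learning from History Frequencies

Let $\hat P$ be the empirical distribution of the $N$ histories. Since $\mathbb E\|\hat P-P_G\|^2\le1/N$, the bounded differences inequality gives, with probability at least $1-\delta$,

$$\|\hat P-P_G\|\le\eta_N:=\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt N.$$

**Algorithm 1 (minimum distance).** Return a minimizer $\hat G$ of $\|P_{G'}-\hat P\|$ over all $G'\in\mathcal G_K$ supported in $[-\rho,\rho]^d$.

On the event above, $\|P_{\hat G}-P_G\|\le2\eta_N$.

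Jagabathula et al. [2020] instead use Frank-Wolfe to optimize over all mixing distributions. Hu et al. [2022] point out that this can return *boundary types*, which are limits of logit vectors with some zero coordinates, and they respond by shrinking the search region. Fitting history frequencies makes that step unnecessary.

For a repeated menu, define $P_{\hat G}$ for any distribution $\hat G$ on the probability simplex by drawing $q\sim\hat G$ and then $T$ choices from $q$. Put $q_i=q(\beta_i)$. Partition the simplex into cells $V_i$ according to the nearest $q_i$.

**Theorem 3.** *Suppose that a condition of Theorem 2 holds for a repeated menu at length $t$, and let $T=2t+2$. For almost every $Z$ and every $G\in\mathcal G_K$, there is $C$ such that every distribution $\hat G$ on the simplex satisfies, for all $i$,*

$$|\hat G(V_i)-\alpha_i|+\Big\|\int_{V_i}(q-q_i)\,d\hat G\Big\|+\int_{V_i}\|q-q_i\|^2d\hat G\le C\|P_{\hat G}-P_G\|.$$

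With exact linear subproblems, $j$ Frank-Wolfe steps minimize $\|P_{\hat G}-\hat P\|^2$ to within $O(1/j)$ [Jaggi, 2013]. After $N$ steps, the mass and mean of each cell therefore estimate $\alpha_i$ and $q_i$ to within $O(\eta_N)$. Boundary types lie at a positive distance from every $q_i$, so their total weight is $O(\eta_N)$. The algorithm does not need to know $K$.

## 3 The Transfer Construction

### 3.1 Exponential Polynomials

The *rank* of a polynomial is the dimension of the span of the polynomial and all its partial derivatives. An *exponential polynomial* is a function

$$f(s)=\sum_{i=1}^Jp_i(s)\exp(\beta_i^\top s),\qquad s\in\mathbb R^d,\tag{3}$$

with $J\ge1$, distinct $\beta_i\in\mathbb R^d$ and nonzero real polynomials $p_i$. Its rank is $\sum_i\operatorname{rank}p_i$. It is an *exponential sum* if every $p_i$ is constant.

By (1), two different models in $\mathcal G_K$ with the same history distribution give an exponential sum of rank at most $2K$ that vanishes on $Z^\top S$. Nonconstant $p_i$ arise in limits where types collide.

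### 3.2 Transfer to Designs of Our Choice

The next lemma turns failure on a set of designs of positive measure into a piecewise linear failure near *any* design we choose.

**Lemma 1 (Transfer).** *Fix $k_1,\dots,k_J\ge1$. Suppose that, for a set of $Z$ of positive measure, some function (3) with $\operatorname{rank}p_i\le k_i$ vanishes on $Z^\top S$. Then there are dense sets $\mathcal Y',\mathcal Y\subset\mathbb R^{D\times d}$ with the following property.*

*Each $Y'\in\mathcal Y'$ determines distinct vectors $\xi_1,\dots,\xi_J\in\mathbb R^d$. Given also $Y\in\mathcal Y$, there are $\zeta_i\in\mathbb R^d$, $\ell_i\in\mathbb R$, and nonzero polynomials $\bar p_i$ of rank at most $k_i$ over a field containing the rational function field $\mathbb R(Z)$, such that every $n\in S$ is*

- *a **tie**: the minimum of $\ell_i+n^\top(Y'\xi_i+Y\zeta_i)$ over $i$ is attained at least twice; or*
- *a **zero**: $\bar p_i(Z^\top n)=0$ for some $i$.*

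For exponential sums the $\bar p_i$ are nonzero constants, so every history is a tie.

## 4 Theory of Short Panels

**Provable Identification.** We show that there are too few zeros and ties to cover $S$.

**Lemma 2 (Zeros).** *In a field of characteristic zero, let the $d$-vectors $z_{t,a}$, for $t\in[T]$ and $a\in[m]$, have coordinates that are algebraically independent over $\mathbb Q$. A nonzero polynomial of rank at most $k$ over this field vanishes at no more than $2^{(d+1)T}(k-1)$ of the sums $z_{1,a_1}+\dots+z_{T,a_T}$.*

**Lemma 3 (Ties).** *For each of the following bounds, $Y'$ and $Y$ in Lemma 1 can be chosen so that the number of ties is at most that bound: (a) $(2d+1)^T(J-1)$, for changing menus; (b) $L(J-1)$; (c) $h\binom J2$.*

**Theorem 4.** *If $k-1<(m/2^{d+1})^T$, then for almost every $Z$ no exponential polynomial of rank at most $k$ vanishes on $Z^\top S$. The same holds for exponential sums if $k-1<(m/(2d+1))^T$, or $k-1<H/L$, or $\binom k2<H/h$.*

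**Proof.** For the conditions involving $m$, it suffices to treat changing menus. Indeed, in a repeated menu we can form $T$ disjoint groups of $m$ items and keep only the histories with one item from each group.

Suppose the first statement fails. Then Lemma 1 applies to some $k_1,\dots,k_J$ with sum at most $k$. Lemmas 2 and 3(a) give

$$m^T\le2^{(d+1)T}\sum_i(k_i-1)+(2d+1)^T(J-1)\le2^{(d+1)T}(k-1),$$

a contradiction. For exponential sums there are no zeros, and the three parts of Lemma 3 give the three conditions. ∎

Taking $k=2K$ proves Theorem 2 and part 1 of Theorem 1.

**Sample Complexity.** Excluding exponential polynomials gives a bound that stays uniform as types collide.

**Lemma 4 (Stability).** *Suppose that no exponential polynomial of rank at most $k$ vanishes on $Z^\top S$. For every $\rho$ there is $C$ such that*

$$\Big|\int\varphi\,d\mu\Big|\le C\|\varphi\|_{C^{dk}([-\rho,\rho]^d)}\|P_\mu\|$$

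*for all smooth $\varphi$ and all signed measures $\mu$ consisting of at most $k$ atoms in $[-\rho,\rho]^d$.*

The limit on the number of types comes from the classical one-dimensional obstruction.

**Lemma 5.** *Suppose that $\gamma\ne0$ and that $n^\top Z\gamma$ takes $H'$ values on $S$. If $Z$ identifies $K$ types, then $2K\le H'$.*

Appendix A.3 uses these lemmas to complete the proofs.

## 5 Conclusion

With generic features, the number of types that can be learned is governed by the number of possible histories. For fixed $d$, the two agree up to a constant factor at each fixed panel length, and for large menus this determines the shortest panel to within one choice.

Three limitations remain. The constants in the sample bounds come from compactness and are not explicit. We do not claim that Algorithm 1 or the Frank-Wolfe subproblem runs in polynomial time. Finally, the results concern continuously distributed features and do not certify a particular design with discrete attributes.

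# A Proofs

## A.1 Proofs for Provable Identification

### A.1.1 Proof of Lemma 1

We use two standard facts about the Kähler differentials $\Omega_{F/\mathbb R}$ of a field $F\supset\mathbb R$ [Ax, 1971; Rosenlicht, 1976].

- **(F1)** A derivation $\partial$ of $F$ over $\mathbb R$ acts additively on $\Omega_{F/\mathbb R}$ by $\partial(f\,dg)=(\partial f)\,dg+f\,d(\partial g)$.
- **(F2)** Suppose that $\sum_jc_j\,dw_j/w_j=dv$, where $v\in F$, $w_j\in F^\times$, and the $c_j\in\mathbb R$ are linearly independent over $\mathbb Q$. Then every $w_j$ is algebraic over $\mathbb R$.

**Step 1: an analytic family.** A polynomial of rank at most $k_i$ has degree less than $k_i$. Among polynomials of such degree, the rank bound is expressed by the vanishing of minors. So the solutions $(Z,\beta,p)$ form a real analytic subset of the open set where the $\beta_i$ are distinct and the $p_i$ are nonzero.

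This subset is a countable union of analytic manifolds. By Sard's theorem, its projection to $Z$ is a submersion at some point of one of them. Hence there are analytic solutions $\beta_i(Z),p_i(Z)$ on an open ball.

Let $F\supset\mathbb R(Z)$ be the fraction field of the real analytic functions on that ball. Let $\beta$ be the matrix with columns $\beta_i$. Put $x=Z\beta\in F^{D\times J}$ and $u=\exp(x)$, entrywise. Writing $u_i$ for the $i$-th column and using multi-index powers, we have

$$\sum_ip_i(Z^\top n)\,u_i^n=0\qquad(n\in S).\tag{4}$$

Let $\mathfrak h\subset\mathbb Q^{D\times J}$ be the subspace whose annihilator is

$$\mathfrak h^\perp=\{\lambda\in\mathbb Q^{D\times J}:\langle\lambda,x\rangle\text{ is constant}\}.$$

Its dual is $\mathfrak h^*=\mathbb Q^{D\times J}/\mathfrak h^\perp$. A subscript will denote extension of scalars. If $x^0$ is the value of $x$ at the center of the ball, then $x\in x^0+\mathfrak h_F$.

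**Step 2: Ax's argument.** We claim that the $F$-linear map

$$\omega:\mathfrak h_F^*\to\Omega_{F/\mathbb R(Z)},\qquad\omega(\lambda)=\langle\lambda,\,du/u-dx\rangle,$$

is injective.

Suppose that $\omega(\lambda)=0$. In $\Omega_{F/\mathbb R}$, the same expression is then a combination of the $dZ_{ac}$. Contraction with $\partial/\partial Z_{ac}$ annihilates $du/u-dx$, so all coefficients of this combination vanish. It therefore suffices to prove injectivity with values in $\Omega_{F/\mathbb R}$.

Under (F1), each $\partial=\partial/\partial Z_{ac}$ sends $du/u-dx$ to $d(\partial u/u-\partial x)=0$. So, in a rational basis of $\mathfrak h^*$, the kernel is closed under differentiating coordinates. If the kernel is nonzero, take a nonzero element of minimal support with one coordinate equal to $1$. Its derivatives have smaller support and hence vanish. Its coordinates are therefore real constants.

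Write this element as $\sum_jc_j\lambda_j$, with the $c_j$ linearly independent over $\mathbb Q$ and with integer matrices $\lambda_j\notin\mathfrak h^\perp$. By (F2), $u^{\lambda_j}$ is algebraic over $\mathbb R$, and so it is constant. This contradicts $\lambda_j\notin\mathfrak h^\perp$.

**Step 3: replacing $Z$ by a rational matrix.** The condition $ZB\in x^0+\mathfrak h_F$ is a linear system for $B\in F^{d\times J}$, and $\beta$ solves it. The system is defined over $\mathbb R(Z)$, and its homogeneous part is defined over $\mathbb Q(Z)$. Its solutions can therefore be written as

$$B^0(Z)+\sum_{j=1}^et_jB^j(Z),\qquad t_j\in F,$$

where $B^0$ has entries in $\mathbb R(Z)$ and $B^1,\dots,B^e$ have entries in $\mathbb Q[Z]$.

Since $\beta$ has distinct columns, equality of two columns is a nontrivial affine condition on $(t_j)$. The field $\mathbb R(Z)$ is infinite, so we may choose $B^0$ with distinct columns. Let $\mathcal Y'$ be the dense open set of real matrices at which $B^0$ is defined and has distinct columns. Let $\xi_i$ be the columns of $B^0(Y')$.

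For every $Y$ and $j\ge1$, the matrix $YB^j(Y)$ satisfies the equations defining $\mathfrak h$. Consider the map on $\mathfrak h_F^*$ given by

$$\Phi_Y(\lambda)=\Big(\langle\lambda,du/u\rangle,\ \big(\langle\lambda,YB^j(Y)\rangle\big)_{j=1}^e\Big)\in\Omega_{F/\mathbb R(Z)}\oplus F^e.$$

With the $t_j$ that represent $\beta$, we have $dx=\sum_jZB^j(Z)\,dt_j$ in $\Omega_{F/\mathbb R(Z)}$. Thus $\Phi_Z(\lambda)=0$ implies $\omega(\lambda)=0$, and $\Phi_Z$ is injective.

Some maximal minor of $\Phi_Y$ is therefore a nonzero polynomial in $Y$ with coefficients in $F$. Such a polynomial cannot vanish at all rational points of an open box. So the set $\mathcal Y$ of rational $Y\in\mathcal Y'$ for which $\Phi_Y$ is injective is dense.

**Step 4: a valuation.** Fix $Y'\in\mathcal Y'$ and $Y\in\mathcal Y$. Let $W\subset\mathfrak h$ be spanned by the $YB^j(Y)$, $j\ge1$. Choose integer matrices $\lambda_1,\dots,\lambda_r$ representing a basis of the annihilator of $W$ in $\mathfrak h^*$.

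Injectivity of $\Phi_Y$ shows that the monomials $u^{\lambda_l}$ have linearly independent differentials in $\Omega_{F/\mathbb R(Z)}$. They are therefore algebraically independent over $\mathbb R(Z)$. Put

$$\theta=Y'B^0(Y')-YB^0(Y)\in\mathfrak h_{\mathbb R}.$$

Take the monomial valuation that is trivial on $\mathbb R(Z)$ and gives $u^{\lambda_l}$ the value $\langle\lambda_l,\theta\rangle$. Extend it to a valuation $\nu:F^\times\to\mathbb R$, first across a transcendence basis and then across the remaining algebraic extension.

For integer $\lambda\in\mathfrak h^\perp$, the function $u^\lambda$ is constant. Hence $\nu(u)\in\mathfrak h_{\mathbb R}$. Every $\lambda_l$ annihilates $\nu(u)-\theta$, so this difference lies in $W_{\mathbb R}$. Consequently

$$\nu(u_i)=Y'\xi_i+Y\zeta_i\quad\text{for some }\zeta_i\in\mathbb R^d.$$

Let $\ell_i$ be the least valuation of a coefficient of $p_i$. Divide $p_i$ by that coefficient and reduce to the residue field, which contains $\mathbb R(Z)$. The result $\bar p_i$ is nonzero. It has rank at most $k_i$, because vanishing minors remain zero.

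If $n$ is not a zero, the $i$-th term of (4) has valuation $\ell_i+n^\top\nu(u_i)$. In a sum equal to zero, the least valuation occurs at least twice. So $n$ is a tie. ∎

### A.1.2 Proof of Lemma 2

We use induction on $T$. The cases $k=1$ and $T=0$ are immediate, so assume $k\ge2$ and $T\ge1$.

Let $E$ be an algebraic closure of $\mathbb Q(Z)$. Let $\mathbb K$ be the algebraically closed field of Puiseux series in $\tau$ over $E$. Embed $\mathbb Q(Z)$ in $\mathbb K$ by fixing $z_{1,a}$ and sending $z_{t,a}$ to $\tau z_{t,a}$ for $t\ge2$.

Normalize one coefficient of the given polynomial to $1$. Its rank bound and its zeros are polynomial equations over $\mathbb Q(Z)$ in its coefficients. By the Nullstellensatz, the embedded equations have a solution $p\in\mathbb K[s]$.

For $g\in\mathbb K[s]$, define

$$R_ag(s)=\tau^{-e_a}g(z_{1,a}+\tau s).$$

Choose $e_a$ so that the coefficients of $R_ap$ have nonnegative order in $\tau$ and its reduction $p_a\in E[s]$ at $\tau=0$ is nonzero. Each original zero with $a_1=a$ gives a zero of $p_a$ at $\sum_{t\ge2}z_{t,a_t}$. Since $2^dk\le2^{d+1}(k-1)$, induction reduces the lemma to

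$$\sum_a(\operatorname{rank}p_a-1)\le2^dk.\tag{5}$$

Let $I\subset\mathbb K[\partial_1,\dots,\partial_d]$ be the ideal of differential operators that annihilate $p$. Its codimension is $\operatorname{rank}p\le k$. Let $V$ be the space of polynomials annihilated by $I^2$. This space is closed under differentiation, and it embeds in the dual of $\mathbb K[\partial]/I^2$ through the pairing $(Q,g)\mapsto(Qg)(0)$.

Fix a monomial order. If $\partial^{\lfloor\mu/2\rfloor}$ lies in the initial ideal of $I$, then $\partial^\mu$ lies in that of $I^2$. Counting the remaining monomials gives $\dim V\le2^dk$.

Let $\delta$ be a derivation of $\mathbb K$, acting on coefficients. For $Q,Q'\in I$, differentiating $Qp=0$ gives

$$Q'Q(\delta p)=-(\delta Q)Q'p=0.$$

Thus $\delta p\in V$.

Now let $\delta$ be differentiation in the $c$-th coordinate of $z_{1,a}$, extended to $E$ and then termwise to $\mathbb K$. It does not lower orders in $\tau$. The chain rule gives

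$$R_b(-\tau\,\delta p)=\mathbf 1_{\{a=b\}}\,\partial_cR_ap-\tau\,\delta(R_bp).$$

Also $R_b(\tau\partial)^\mu=\partial^\mu R_b$. So for $g=(\tau\partial)^\mu(-\tau\,\delta p)\in V$, the tuple $(R_bg)_b$ has coefficients of nonnegative order. Its reduction is $\partial^\mu\partial_cp_a$ in position $a$ and zero elsewhere.

As $a,c,\mu$ vary, these reductions span an $E$-space of dimension $\sum_a(\operatorname{rank}p_a-1)$. Tuples with independent reductions are independent over $\mathbb K$. This dimension is therefore at most $\dim V$, which proves (5). ∎

### A.1.3 Proof of Lemma 3

Write $\gamma_i=(\xi_i,\zeta_i)\in\mathbb R^{2d}$, $f_i(s)=\ell_i+\gamma_i^\top s$ and $s(n)=[Y'\ Y]^\top n$. The $\gamma_i$ are distinct. Let $I(n)$ be the set of indices minimizing $f_i(s(n))$. The number of ties is at most $\sum_n(|I(n)|-1)$.

For a finite family of sets $I_a$, define the *excess* of a set $V$ as $\sum_a(|I_a\cap V|-1)_+$. For a partition of $V$, define the *quotient excess* by replacing $|I_a\cap V|$ with the number of classes that $I_a$ meets. The excess of $V$ equals the quotient excess plus the excesses of the classes. Induction on $|V|$ gives the following.

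**Claim 1.** *Suppose that every $V\subset U$ with $|V|\ge2$ has a partition into $c\ge2$ classes with quotient excess at most $B(c-1)$. If $U$ is nonempty, its excess is at most $B(|U|-1)$.*

In parts (a) and (b), we choose $Y',Y$ along a sequence $\tau\to0$ and pass to a subsequence on which all the sets $I(n)$ are constant. Given distinct vectors $v_i$, $i\in V$, depending on $\tau$, their *normalized limits* are subsequential limits of

$$(v_i-v_{i_0})\big/\max_{j\in V}\|v_j-v_{i_0}\|,$$

where $i_0\in V$ is fixed. For $|V|\ge2$, equality of these limits partitions $V$ into at least two classes.

**Part (a).** We use the necessary condition in Whiteley's [1989] theorem on liftings of generic pictures, in the following form.

> Let $w_1,\dots,w_m\in\mathbb R^e$ have algebraically independent coordinates. Let $g_1,\dots,g_c$ be distinct affine functions, and suppose that those indexed by $I_a\subset[c]$ agree at $w_a$. Then $\sum_a(|I_a|-1)_+\le(e+1)(c-1)$.

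Choose $w_{t,a}\in\mathbb R^{2d}$ with algebraically independent coordinates. By density, we can make row $(t,a)$ of $[Y'\ Y]$ equal to $\tau^tw_{t,a}+O(\tau^{T+1})$.

For a sequence $v$ of $t-1$ initial choices, let $I(v)$ be the union of $I(n)$ over its completions, and let $s(v)$ be the sum of its rows. The functions $g_i(w)=f_i(s(v)+\tau^tw)$ are distinct. If $i,j\in I(va)$, then $g_i-g_j$ is nonpositive at one point of the form $w_{t,a}+o(1)$ and nonnegative at another.

Fix $V\subset I(v)$ with $|V|\ge2$, and take the normalized limits of the $g_i$, $i\in V$. Those indexed by $I(va)\cap V$ must agree at $w_{t,a}$. Whiteley's theorem bounds the quotient excess, and Claim 1 gives

$$\sum_a(|I(va)|-1)\le(2d+1)(|I(v)|-1).$$

Iterating over the $T$ periods proves (a).

**Part (b).** We first prove a counting statement.

**Claim 2.** *Let $y_1,\dots,y_c\in\mathbb R^R$, where any two with different indices agree in at most $d$ positions. Let $X\subset\mathbb R^R$ have at most $b+1$ values in each coordinate, and let $I_x\subset[c]$ for $x\in X$. Suppose that, whenever $x,x'$ first differ in position $r$,*

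$$(x_r-x'_r)(y_{ir}-y_{jr})\le0\qquad(i\in I_x,\ j\in I_{x'}).\tag{6}$$

*Then $\sum_x(|I_x|-1)_+\le(c-1)B(R,d)$, where $B(R,d)=\sum_{j=0}^d\binom Rjb^j$.*

**Proof.** Use induction on $R$, the case $R=0$ being clear. Partition $[c]$ into classes $C_l$ according to the value of $y_{iR}$. For a prefix $v$ of length $R-1$, let $I_v$ be the union of $I_x$ over its at most $b+1$ extensions $x$.

By (6), the values $y_{iR}$, $i\in I_x$, span intervals with disjoint interiors as $x$ ranges over these extensions. So the quotient excess of these sets $I_x$ is at most that of the single set $I_v$. Hence

$$\sum_{x\text{ extends }v}(|I_x|-1)_+\le(|I_v|-1)_++b\sum_l(|I_v\cap C_l|-1)_+.$$

The sets $I_v$ satisfy (6). Two members of one class agree in at most $d-1$ of the first $R-1$ positions, and the classes are singletons if $d=0$. Summing over $v$ and applying induction gives the bound

$$(c-1)\big(B(R-1,d)+bB(R-1,d-1)\big)=(c-1)B(R,d),$$

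with the convention $B(R-1,-1)=0$. ∎

Choose an $R\times D$ matrix $\Gamma$ that is injective on $S$, such that each coordinate of $\Gamma n$ takes at most $b+1$ values:

- For changing menus, encode each choice in binary. Then $R=T\lceil\log_2M\rceil$ and $b=1$.
- For a repeated menu, a random row in $\{0,1\}^M$ separates two given histories with probability at least $1/2$. A union bound allows $R=\lceil2\log_2H\rceil$ and $b=T$.

In both cases $B(R,d)\le(1+Rb)^d=L$.

Let $\Delta=\operatorname{diag}(\tau,\dots,\tau^R)$. Choose $A'\in\mathbb R^{R\times d}$ with any $d$ rows independent, and take $Y'=\Gamma^\top\Delta A'+O(\tau^{R+1})$. Along a subsequence, the direction of each $\xi_i-\xi_j$ converges to a unit vector $\xi_{ij}$.

For each set $\Lambda$ of $d+1$ rows, $A'_\Lambda\xi_{ij}\ne0$. We can therefore choose $A\in\mathbb R^{R\times d}$ so that all the square matrices $[A'_\Lambda\xi_{ij}\ \ A_\Lambda]$ are invertible. Take $Y=\Gamma^\top\Delta A+O(\tau^{R+1})$.

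Fix $V\subset[J]$ with $|V|\ge2$. Let $\bar\gamma_i$ be the normalized limits of the $\gamma_i$, and put $y_i=[A'\ A]\bar\gamma_i$. The first $d$ coordinates of $\bar\gamma_i-\bar\gamma_j$ form a multiple of $\xi_{ij}$. By the choice of $A$, vectors $y_i,y_j$ from different classes thus agree in at most $d$ positions.

For $i\in I(n)\cap V$ and $j\in I(n')\cap V$, minimality gives

$$(\gamma_i-\gamma_j)^\top(s(n)-s(n'))\le0.$$

Suppose that $x=\Gamma n$ and $x'=\Gamma n'$ first differ in position $r$. Divide by $\tau^r$ and by the normalizing factor, and pass to the limit. This gives (6) for the classes. Claim 2 bounds the quotient excess, and Claim 1 proves (b).

**Part (c).** Let $Q$ range over the finitely many matrices whose $d+1$ rows are linearly independent elements of $S-S$. Choose $Y'$ so that every $QY'$ has rank $d$. Then choose $Y$ so that every matrix $[QY'(\xi_i-\xi_j)\ \ QY]$, $i\ne j$, is invertible. Both requirements define dense open sets.

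It follows that the histories with $f_i(s(n))=f_j(s(n))$ lie in an affine space of dimension at most $d$. Some $d$ or fewer coordinates determine a point of that space. For changing menus these coordinates are $0$ or $1$. For a repeated menu they are nonnegative integers with sum at most $T$. Each pair $i,j$ therefore accounts for at most $h$ ties. ∎

## A.2 Proofs for Sample Complexity

### A.2.1 Proof of Lemma 4

Let $\|\mu\|_*$ be the largest absolute integral of a monomial whose exponents are all less than $k$. Interpolate $\varphi$ on the product grid formed by the coordinates of the atoms of $\mu$. In Newton's formula, the divided differences are bounded by derivatives of $\varphi$. Hence, uniformly in the atoms,

$$\Big|\int\varphi\,d\mu\Big|\le C\|\varphi\|_{C^{dk}}\|\mu\|_*.\tag{7}$$

It remains to show that $\|\mu\|_*\le C\|P_\mu\|$. Otherwise there are $\mu_j$ with $\|\mu_j\|_*=1$ and $P_{\mu_j}\to0$. Pass to a subsequence in which the atoms converge to distinct points $b_i$, with $k_i$ atoms approaching $b_i$ and $\sum_ik_i\le k$.

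By (7), a further subsequence converges to a nonzero Schwartz distribution supported on the $b_i$. Therefore $e^{-\psi}\mu_j$ converges to a nonzero functional of the form

$$\varphi\mapsto\sum_i(p_i(\partial)\varphi)(b_i).$$

Near $b_i$, the bilinear form $(\varphi,\varphi')\mapsto\int\varphi\varphi'e^{-\psi}d\mu_j$ has rank at most $k_i$, and so does its limit. On $\varphi=(\beta-b_i)^a$ and $\varphi'=\exp(s^\top(\beta-b_i))$, the limit takes the value $\partial^ap_i(s)$. Thus $\operatorname{rank}p_i\le k_i$.

By (1) and $P_{\mu_j}\to0$, the function $\sum_ip_i(s)\exp(b_i^\top s)$ vanishes on $Z^\top S$. After its zero terms are dropped, this contradicts the hypothesis. ∎

### A.2.2 Proof of Lemma 5

There is a nonzero function $\sum_{i=0}^{H'}a_ie^{iv}$ that vanishes at the $H'$ values $v=n^\top Z\gamma$. By Descartes' rule of signs, the $a_i$ are nonzero and alternate in sign.

The measure $\mu=\sum_ia_ie^{\psi(i\gamma)}\delta_{i\gamma}$ has $P_\mu=0$, and hence total mass zero. Its normalized positive and negative parts are distinct models with the same history distribution. Each has at most $\lceil(H'+1)/2\rceil$ types, which is at most $K$ if $2K>H'$. ∎

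## A.3 Proofs of the Main Results

### A.3.1 Proof of Theorem 1

Part 1 was proved in Section 4. Under (2), Theorem 4 lets us apply Lemma 4 with $k=2K$ and $\mu=\hat G-G$. With probability at least $1-\delta$, we have $\|P_\mu\|\le2\eta_N$.

**Part 2.** Lemma 4 shows that the moments of $\hat G$ and $G$ through degree $2K-1$ differ by $O(\eta_N)$. For $K$-atomic distributions on a bounded set, moment differences of at most $\eta$ through that degree imply

$$W_1\le C\eta^{1/(2K-1)}.$$

This is the moment comparison inequality of Wu and Yang [2020], extended to $\mathbb R^d$ by the comparison with sliced Wasserstein distance in Doss et al. [2023]. Part 2 follows.

**Part 3.** Apply Lemma 4 to smooth bumps that equal $1$ at $\beta_i$ and are supported within distance $\sigma/4$ of it. When $\eta_N$ is small enough, each of these $K$ disjoint balls contains an atom of $\hat G$. Each then contains exactly one, and there are no other atoms.

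Take a smooth $\chi_i$ equal to $1$ on the $i$-th ball and $0$ on the others. Then

$$\hat\alpha_i-\alpha_i=\int\chi_i\,d\mu,\qquad\hat\alpha_i(\hat\beta_i-\beta_i)=\int\chi_i(\beta)(\beta-\beta_i)\,d\mu.$$

Both are $O(\eta_N)$ by Lemma 4, and $\hat\alpha_i\ge\sigma/2$ for small $\eta_N$. Part 3 follows.

**Converse.** Lemma 5 gives $2K\le H$. For the rate we use the usual moment-matching argument. Fix a unit vector $\gamma$ and a small $\epsilon$. Give the point $j\epsilon\gamma$ weight $2^{2-2K}\binom{2K-1}j$ for $0\le j\le2K-1$. Let $G$ use the even $j$ and $G'$ the odd $j$.

Then $W_1(G,G')\ge\epsilon$. The difference $P_G-P_{G'}$ is a multiple of a finite difference of order $2K-1$, so it is $O(\epsilon^{2K-1})$. All history probabilities are bounded below, so the Kullback–Leibler divergence is $O(\epsilon^{4K-2})$. Distinguishing the two models with probability $3/4$ therefore requires $N=\Omega(\epsilon^{-(4K-2)})$. ∎

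### A.3.2 Proof of Corollary 1

**Part 1.** Lemma 5 excludes $T<T_0$. We have $H\ge2^T$ when $T<M$, so $T_0\le\lceil\log_2(2K)\rceil$ for large $M$.

At $T=T_0+1$, we have $H\ge2KM/T$ and $L\le(4T^2\log_2M)^d$. Condition (b) thus holds if $M\ge T^{2d+1}(4\log_2M)^d$. This is true for large $M$, because $T\le M^{1/(2d+2)}+3$.

**Part 2.** Condition (c) holds because

$$\frac Hh=\prod_{t=1}^T\frac{M-1+t}{d+t}\ge2^T\ge2K^2.$$

**Part 3.** Here $H=2^T$, $h=2^d$ and $L=(T+1)^d$. Conditions (c) and (b) give the two upper bounds. For the lower bound, choose $\gamma\ne0$ orthogonal to the feature differences in $\min(T,d-1)$ of the comparisons. Lemma 5 gives $2K\le2^{\max(T-d+1,0)}$. ∎

### A.3.3 Proof of Theorem 3

We build a nonnegative polynomial certificate, a standard device in the recovery of sparse measures [De Castro and Gamboa, 2012].

By Theorem 4, the tensors $q_i^{\otimes t}$ are linearly independent. So there are polynomials $Q_i$ of degree $t$ with $Q_i(q_j)=\mathbf 1_{\{i=j\}}$. Put $r(q)=\min_i\|q-q_i\|$ and

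$$\varphi_0(q)=\sum_iQ_i(q)^2\|q-q_i\|^2+\Big(1-\sum_iQ_i(q)\Big)^2.$$

This polynomial vanishes at every $q_i$. If $\sum_iQ_i\ge1/2$, then $\sum_iQ_i^2\ge1/(4K)$. Otherwise $\varphi_0\ge1/4$. Since $r^2\le2$ on the simplex, both cases give $\varphi_0\ge r^2/(8K)$.

The integral of a polynomial of degree at most $T$ is a linear function of the history distribution. With $\eta=\|P_{\hat G}-P_G\|$, applying this to $\varphi_0$ gives $\int r^2d\hat G\le C\eta$.

For an affine function $g$, put

$$\varphi(q)=Q_i(q)^2\Big(g(q)-2g(q_i)\nabla Q_i(q_i)^\top(q-q_i)\Big).$$

This polynomial has degree at most $2t+1$. It agrees to first order with $g$ at $q_i$ and with $0$ at every other $q_j$. Hence $|\varphi-g\mathbf 1_{V_i}|\le Cr^2$ on the simplex, and

$$\Big|\int_{V_i}g\,d\hat G-\alpha_ig(q_i)\Big|\le C\eta.$$

Taking $g=1$ and then the coordinates of $q-q_i$ completes the proof. ∎
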